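# A Short Proof of the Functional Central Limit Theorem for Randomly Truncated Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Lelong's functional Central Limit Theorem for Chen's algorithm with steps $\gamma/(n+1)^\alpha$, $1/2<\alpha\le 1$, whose limit is a stationary Ornstein–Uhlenbeck process. The hypotheses on the mean function and on the noise are the original ones: a global sign condition, a symmetric positive definite derivative at the root (larger than $I/(2\gamma)$ if $\alpha=1$), bounded moments of order $2+\rho$ and converging conditional covariances. Every ball must lie in one of the truncation sets. The original proof uses this tacitly, and we show that it cannot simply be dropped. The almost sure convergence is proved along the way, and for $\alpha<1$ the CLT for moving window averages follows.

**Key words:** stochastic approximation, Chen's procedure, random truncations, functional central limit theorem, Ornstein–Uhlenbeck process.

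## 1 Introduction

The Robbins–Monro algorithm looks for the root of a function observed with noise. If the function grows quickly, a few large early steps can make it diverge. The remedy of Chen and Zhu [4] is to restart the algorithm whenever it leaves a compact set, and to enlarge that set at each restart. One then wants to know that the restarts do not alter the asymptotic fluctuations.

Lelong [12] proved this in the form of a functional Central Limit Theorem (CLT), following the method used by Bouton [3] and Benveniste et al. [1] for the standard algorithm. A pathwise argument first shows that the truncations stop. He then bounds localised moments of the normalised iterates, which requires estimating the probability of a truncation. A maximal inequality and Aldous' criterion give tightness. Finally, he identifies the limit points and proves them stationary by a second extraction of subsequences.

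Later works give more direct proofs of related statements. Lelong [14] obtains the CLT at a single time under local assumptions on the noise. He keeps the localised moment bound and takes the almost sure convergence from [13]. Fort [7], also at a single time, compares the algorithm with a linear recursion. She allows Markovian noise, but assumes a mean function of class $C^2$ near the root and finitely many truncations. For steps $1/n$ and a convergent algorithm, Zhang [17] proves the CLT under mere differentiability. His result on whole paths uses a strong invariance principle and additional rate conditions. Flamand and Brunel [6] prove a functional CLT for untruncated gradient descent with steps of order $1/n$, through tightness and convergence of generators.

Our aim is to prove the functional theorem of [12], including the almost sure convergence, by three short arguments.

1. A compactly supported bump function of the iterate is a submartingale up to summable errors, and each late restart raises it by a fixed amount. One inequality then gives both the finiteness of the number of restarts and the convergence.
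2. Spread over the time axis, the noise approximates a white noise on the whole real line. Its exponential moving average therefore converges to the Ornstein–Uhlenbeck process, which is stationary by construction.
3. After an exponential weighting, the gap between the algorithm and this moving average is negligible with respect to an *increasing* sequence. A first moment then controls the gap on a whole time window.

Several ingredients are borrowed. The first argument adapts the almost supermartingale method of Robbins and Siegmund [16]; a clipped Lyapunov function is used, without restarts, in [15]. Comparison with a linear recursion is classical, see Fabian [5] and Kersting [10]. The version closest to ours is that of Fort [7], who also writes remainders as products of a factor controlled almost surely and a factor controlled in $\mathbb L^1$. Burkholder's inequality and Kolmogorov's criterion are already combined in [12] to treat the noise. To our knowledge, what is new is the count of the restarts by a bump function, and the use of a monotone bound to obtain the functional theorem from the linear comparison.

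Section 2 contains the framework and the statements. Section 3 proves the functional CLTs and Section 4 the CLT for averages. The Appendix explains the condition on the truncation sets.

## 2 CLT for Chen's procedure

Let $u(\theta)=\mathbb E(U(\theta,Z))$ be a continuous function from $\mathbb R^d$ to $\mathbb R^d$, with $U$ measurable. Let $(Z_n)_{n\ge1}$ be independent copies of $Z$, generating the filtration $(\mathcal F_n)_n$. Let $(\mathcal K_j)_{j\geq 0}$ be an increasing sequence of compact sets, and let $\gamma_n=\gamma/(n+1)^\alpha$ with $\gamma>0$ and $1/2<\alpha\le1$. Starting from a deterministic $\theta_0\in\mathcal K_0$ and $\sigma_0=0$, the algorithm is

$$
\theta_{n+\frac12}=\theta_n-\gamma_{n+1}U(\theta_n,Z_{n+1}),\qquad
(\theta_{n+1},\sigma_{n+1})=
\begin{cases}
(\theta_{n+\frac12},\,\sigma_n)&\text{if }\theta_{n+\frac12}\in\mathcal K_{\sigma_n},\\
(\theta_0,\,\sigma_n+1)&\text{otherwise.}
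\end{cases}
$$

The errors $\delta M_{n+1}=U(\theta_n,Z_{n+1})-u(\theta_n)$ are martingale differences. The total number of truncations is $\sigma_\infty=\lim_n\sigma_n$.

### 2.1 Hypotheses

We write $(\cdot|\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm, and a prime for transposition. Matrices carry the operator norm. The first five hypotheses are those of [12].

**Hypothesis 1.** *There is a point $\theta^\star$ with $u(\theta^\star)=0$ and $(\theta-\theta^\star|u(\theta))>0$ for all $\theta\ne\theta^\star$.*

**Hypothesis 2.** *As $\theta\to\theta^\star$, $u(\theta)=A(\theta-\theta^\star)+o(\|\theta-\theta^\star\|)$, where $A$ is symmetric positive definite.*

**Hypothesis 3.** *The matrix $\gamma A-I/2$ is positive definite.*

**Hypothesis 4.** *For some $p=2+\rho>2$, $\ \sup_n\mathbb E\|\delta M_n\|^{p}<\infty$.*

**Hypothesis 5.** *The matrices $\Sigma_n=\mathbb E(\delta M_{n+1}\delta M_{n+1}'|\mathcal F_n)$ converge in probability to a deterministic positive definite matrix $\Sigma$.*

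**Hypothesis 6.** *Every ball is contained in some $\mathcal K_j$.*

**Remark 1.** The conditions written in [12] are $\bigcup_j\mathcal K_j=\mathbb R^d$ and $\inf_j d(\theta^\star,\partial\mathcal K_j)>0$. Taken literally they are not sufficient, as Appendix A shows. The proof in [12, Appendix B] also uses $\mathcal K_j\subset\operatorname{int}\mathcal K_{j+1}$, which is explicit in [14]. Together with $\bigcup_j\mathcal K_j=\mathbb R^d$, this inclusion implies Hypothesis 6, and so does convexity of the $\mathcal K_j$. We do not need the condition on $d(\theta^\star,\partial\mathcal K_j)$.

### 2.2 Main results

Set $s_k=\gamma_0+\dots+\gamma_{k-1}$, with $s_0=0$. The normalised iterates and their interpolations are

$$
\Delta_k=\frac{\theta_k-\theta^\star}{\sqrt{\gamma_k}},\qquad
\Delta_n(t)=\Delta_k\quad\text{if } t\ge 0 \text{ and } s_k\le s_n+t<s_{k+1}.
$$

Let $c=0$ if $\alpha<1$ and $c=1/(2\gamma)$ if $\alpha=1$, so that

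$$
\sqrt{\gamma_k/\gamma_{k+1}}=1+c\gamma_k+o(\gamma_k). \tag{1}
$$

The matrix $Q=A-cI$ is symmetric, and it is positive definite in each theorem below. Let $(W(t))_{t\in\mathbb R}$ be a two-sided Wiener process with covariance matrix $\Sigma$ and $W(0)=0$. The stationary Ornstein–Uhlenbeck process is given, for $t\geq0$, by

$$
\Delta(t)=\int_{-\infty}^te^{-(t-s)Q}\,dW(s)=e^{-tQ}\Delta(0)+\int_0^te^{-(t-s)Q}\,dW(s). \tag{2}
$$

The variable $\Delta(0)$ is centred normal with covariance

$$V=\int_0^\infty e^{-sQ}\,\Sigma\, e^{-sQ}\,ds,$$

and it is independent of $(W(t))_{t\ge0}$. Hence $(W(t))_{t\ge0}$ is a Wiener process for the filtration generated by $(\Delta,W)$.

#### 2.2.1 Functional CLTs

**Theorem 1.** *Let $1/2<\alpha<1$. Under Hypotheses 1, 2 and 4–6, for every $T>0$, $\Delta_n(\cdot)$ converges in law in the Skorokhod space $\mathbb D([0,T])$ to the process (2) with $Q=A$.*

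**Theorem 2.** *Let $\alpha=1$. Under Hypotheses 1–6, the same conclusion holds with $Q=A-I/(2\gamma)$.*

#### 2.2.2 A CLT for moving window averages

Moving window averages are considered in [11, 12]. For $t>0$ and $n$ large, set

$$
t_n(t)=\max\Big\{k\ge0:\sum_{i=n}^{n+k}\gamma_i\le t\Big\},\qquad
\hat\Delta_n(t)=\frac1{t_n(t)\sqrt{\gamma_n}}\sum_{i=n}^{n+t_n(t)-1}(\theta_i-\theta^\star).
$$

**Theorem 3.** *Under the assumptions of Theorem 1, $\hat\Delta_n(t)$ converges in law to a centred normal variable with covariance*

$$
\hat V=\frac1tA^{-1}\Sigma A^{-1}+\frac{A^{-2}(e^{-tA}-I)V+VA^{-2}(e^{-tA}-I)}{t^2},
$$

*where $V$ is computed with $Q=A$.*

## 3 Proofs of Theorems 1 and 2

We prove both theorems at once. After a translation, $\theta^\star=0$. The letter $C$ denotes deterministic constants that do not depend on the time indices. We write $\|\cdot\|_p$ for the norm of $\mathbb L^p(\mathbb P)$ and $|\cdot|_2$ for that of $\mathbb L^2(\mathbb R;\mathbb R^d)$.

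Apart from the almost sure convergence of submartingales bounded in $\mathbb L^1$, we use three textbook results.

* **Burkholder's inequality** [9, Theorem 2.10], followed by Minkowski's. For real martingale differences $X_k$ and $p\ge2$,
$$\Big\|\sum_kX_k\Big\|_p^2\le C_p\Big\|\sum_kX_k^2\Big\|_{p/2}\le C_p\sum_k\|X_k\|_p^2.$$
* **The scalar martingale CLT** [9, Corollary 3.1]. For each $n$, let $(X_{n,k})_k$ be finitely many real variables, with $X_{n,k}$ measurable for $\mathcal F_{k+1}$ and centred given $\mathcal F_k$. Suppose that $\sum_k\mathbb E|X_{n,k}|^p\to0$ for some $p>2$, and that $\sum_k\mathbb E(X_{n,k}^2|\mathcal F_k)$ tends in probability to a constant $v$. Then $\sum_kX_{n,k}$ converges in law to $\mathcal N(0,v)$.
* **Kolmogorov's criterion** [2, Theorem 12.3]. Continuous processes $X_n$ are tight in $\mathcal C([0,T])$ if $(X_n(0))_n$ is tight and $\mathbb E\|X_n(t)-X_n(r)\|^p\le C|t-r|^{p/2}$ for some $p>2$ and all $n,r,t$.

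### 3.1 Technical lemmas

**Lemma 1.** *We have $\mathbb E(\sigma_\infty)<\infty$, and $\theta_n\to0$ almost surely.*

We spread the noise over the time axis by setting

$$
\xi(s)=-\frac{\delta M_{k+1}}{\sqrt{\gamma_k}}\quad\text{for }s_k\le s<s_{k+1},\qquad \xi(s)=0\quad\text{for }s<0.
$$

For a deterministic $f\in\mathbb L^2(\mathbb R;\mathbb R^d)$ that vanishes near $+\infty$, let

$$
N_n(f)=\int_{\mathbb R}(f(s)|\xi(s_n+s))\,ds,\qquad N(f)=\int_{\mathbb R}(f(s)|dW(s)).
$$

The variable $N(f)$ is centred normal with variance $\int f'\Sigma f$.

**Lemma 2.** *For all such $f$,*

*(i) $\|N_n(f)\|_p\le C|f|_2$, with $C$ independent of $n$ and $f$;*

*(ii) $N_n(f)$ converges in law to $N(f)$.*

The counterpart of (2) for $\xi$ is the continuous process

$$
L(t)=\int_0^te^{-(t-s)Q}\xi(s)\,ds,\qquad\text{with shifts}\quad L_n(t)=L(s_n+t).
$$

**Lemma 3.** *We have $\sup_{t\ge0}\mathbb E\|L(t)\|<\infty$, and $L_n$ converges in law to $\Delta$ in $\mathcal C([0,T])$.*

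**Lemma 4.** *Let $D_k=\|\Delta_k-L(s_k)\|$. Then $\max\{D_k: s_n\le s_k\le s_n+T\}\to0$ in probability.*

**Proof of Theorems 1 and 2.** Since the steps decrease,

$$
\sup_{t\le T}\|\Delta_n(t)-L_n(t)\|\le\max_{s_n\le s_k\le s_n+T}D_k+\sup_{\substack{r,t\in[0,T]\\|t-r|\le\gamma_n}}\|L_n(t)-L_n(r)\|. \tag{3}
$$

The first term tends to $0$ in probability by Lemma 4. So does the second, because $(L_n)_n$ is tight in $\mathcal C([0,T])$ and $\gamma_n\to0$. The uniform distance dominates the Skorokhod distance, so Lemma 3 gives the result. $\square$

**Remark 2.** The convention of [12] gives $\Delta_n(t)$ the value $\Delta_{n+1}$ for $0<t<\gamma_n$. Inequality (3) also holds for that convention, as soon as $\gamma_n\le T$.

### 3.2 Proofs of the Lemmas

#### 3.2.1 Proof of Lemma 1

Fix an integer $b>\|\theta_0\|$ and an index $j$ with $\{\|x\|\le b\}\subset\mathcal K_j$. Define

$$
\varphi(x)=\Big(1-\frac{\|x\|^2}{b^2}\Big)_+^3,\qquad
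g(x)=-(\nabla\varphi(x)|u(x))=\frac6{b^2}\Big(1-\frac{\|x\|^2}{b^2}\Big)_+^2(x|u(x)).
$$

The function $\varphi$ is of class $C^2$ with compact support, $0\le\varphi\le1$ and $\varphi(\theta_0)>0$. By Hypothesis 1, $g\ge0$. We have

$$
\varphi(\theta_{n+\frac12})\ge\varphi(\theta_n)+\gamma_{n+1}g(\theta_n)-\gamma_{n+1}(\nabla\varphi(\theta_n)|\delta M_{n+1})-C\gamma_{n+1}^2(1+\|\delta M_{n+1}\|^2). \tag{4}
$$

Indeed, if $\|\theta_n\|\le b$, this is Taylor's formula, since $u$ is bounded on the ball. If $\|\theta_n\|>b$, the first three terms on the right vanish and the left side is nonnegative.

Let $\chi_n=\sigma_{n+1}-\sigma_n$ be the indicator of a truncation. Then

$$
\varphi(\theta_{n+1})=\varphi(\theta_{n+\frac12})+\chi_n\varphi(\theta_0)-\chi_n\varphi(\theta_{n+\frac12}). \tag{5}
$$

Once $\sigma_n\ge j$, a rejected candidate lies outside the support of $\varphi$. So the last term of (5) is nonzero at most $j$ times. By Hypothesis 4 and $\sum\gamma_n^2<\infty$, the errors

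$$
r_n=C\gamma_{n+1}^2(1+\|\delta M_{n+1}\|^2)+\chi_n\varphi(\theta_{n+\frac12})
$$

therefore satisfy $\mathbb E\sum_nr_n<\infty$. Hence $S_n=\varphi(\theta_n)+\sum_{k<n}r_k$ is bounded in $\mathbb L^1$. By (4) and (5),

$$
\mathbb E(S_{n+1}-S_n|\mathcal F_n)\ge\gamma_{n+1}g(\theta_n)+\varphi(\theta_0)\,\mathbb E(\chi_n|\mathcal F_n)\ge0. \tag{6}
$$

The submartingale $(S_n)_n$ converges almost surely, and so does $(\varphi(\theta_n))_n$. Taking expectations in (6) and summing, we get

$$
\mathbb E\sum_n\gamma_{n+1}g(\theta_n)+\varphi(\theta_0)\,\mathbb E(\sigma_\infty)<\infty .
$$

In particular, almost every path stays in a compact set, namely $\mathcal K_{\sigma_\infty}$.

The almost sure statements above hold simultaneously for all integers $b>\|\theta_0\|$. On a given path we may thus take $b>\sup_n\|\theta_n\|$. The convergence of $\varphi(\theta_n)$ then means that $\|\theta_n\|$ has a limit $\ell<b$. If $\ell>0$, Hypothesis 1 gives $\liminf_n g(\theta_n)\ge\min_{\|x\|=\ell}g(x)>0$. Since $\sum\gamma_n=\infty$, this contradicts $\sum\gamma_{n+1}g(\theta_n)<\infty$. Hence $\ell=0$. $\square$

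#### 3.2.2 Proof of Lemma 2

Let $J_{n,k}=[s_k-s_n,\,s_{k+1}-s_n)$, an interval of length $\gamma_k$. Then $N_n(f)$ is a finite sum of martingale differences:

$$
N_n(f)=\sum_{k\ge0}X_{n,k},\qquad X_{n,k}=-(a_{n,k}|\delta M_{k+1}),\qquad a_{n,k}=\frac1{\sqrt{\gamma_k}}\int_{J_{n,k}}f(s)\,ds.
$$

The Cauchy–Schwarz inequality gives $\sum_k\|a_{n,k}\|^2\le|f|_2^2$. So (i) follows from Burkholder's inequality and Hypothesis 4.

By (i), the linear maps $N_n$ and $N$ are bounded from $\mathbb L^2$ to $\mathbb L^1(\mathbb P)$, uniformly in $n$. By density, it suffices to prove (ii) for $f$ continuous with compact support. In that case there are integers $k_n\to\infty$ such that $a_{n,k}=0$ for $k<k_n$. Since $\|a_{n,k}\|\le\sqrt{\gamma_k}\,\sup\|f\|$,

$$
\sum_k\mathbb E|X_{n,k}|^p\le C\big(\sqrt{\gamma_{k_n}}\,\sup\|f\|\big)^{\rho}\,|f|_2^2\longrightarrow0 .
$$

The sum of the conditional variances is

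$$
\sum_ka_{n,k}'\Sigma_ka_{n,k}=\sum_ka_{n,k}'\Sigma a_{n,k}+\sum_ka_{n,k}'(\Sigma_k-\Sigma)a_{n,k}.
$$

The first sum on the right equals $\int f_n'\Sigma f_n$, where $f_n$ is the mean value of $f$ on each $J_{n,k}$ and is $0$ elsewhere. By uniform continuity, it tends to $\int f'\Sigma f$.

The second sum has $\mathbb L^1$ norm at most $|f|_2^2\,\sup_{k\ge k_n}\mathbb E\|\Sigma_k-\Sigma\|$. This tends to $0$, because $\Sigma_k\to\Sigma$ in probability and $(\Sigma_k)_k$ is bounded in $\mathbb L^{p/2}$, with $p/2>1$. The scalar martingale CLT now gives (ii). $\square$

#### 3.2.3 Proof of Lemma 3

For $t\ge0$ and $v\in\mathbb R^d$, let $f_{t,v}(s)=\mathbf 1_{s\le t}\,e^{-(t-s)Q}v$. As $Q$ is symmetric,

$$
(v|L_n(t))=N_n(f_{t,v}),\qquad(v|\Delta(t))=N(f_{t,v}).
$$

Apply Lemma 2 (ii) to finite sums of such functions. By the Cramér–Wold device, the finite dimensional distributions of $L_n$ converge to those of $\Delta$.

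If $v$ is a unit eigenvector of $Q$ with eigenvalue $q>0$, then

$$
|f_{t,v}|_2^2=\frac1{2q},\qquad|f_{t,v}-f_{r,v}|_2^2=\frac{1-e^{-q|t-r|}}q\le|t-r|.
$$

Using Lemma 2 (i) along an orthonormal basis of eigenvectors, we obtain, for all $n\geq 0$ and $r,t\ge0$,

$$
\mathbb E\|L_n(t)\|^p\le C,\qquad\mathbb E\|L_n(t)-L_n(r)\|^p\le C|t-r|^{p/2}.
$$

Since $L_0=L$, this gives the moment bound. Kolmogorov's criterion gives tightness, and hence the convergence in law. $\square$

#### 3.2.4 Proof of Lemma 4

Fix a path on which $\sigma_\infty<\infty$ and $\theta_k\to0$. The $o(\cdot)$ terms below may depend on this path. For large $k$ there is no truncation, so Hypothesis 2 yields

$$
\Delta_{k+1}=\sqrt{\frac{\gamma_k}{\gamma_{k+1}}}\,\Delta_k-\sqrt{\gamma_k\gamma_{k+1}}\,\big(A\Delta_k+o(1)\|\Delta_k\|\big)-\sqrt{\gamma_{k+1}}\,\delta M_{k+1}.
$$

By the definition of $L$,

$$
L(s_{k+1})=e^{-\gamma_kQ}L(s_k)-\frac1{\sqrt{\gamma_k}}\Big(\int_0^{\gamma_k}e^{-sQ}ds\Big)\delta M_{k+1}.
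$$

By (1), the coefficient of $-\delta M_{k+1}$ is $\sqrt{\gamma_k}\,I+O(\gamma_k^{3/2})$ in both equations. Using (1) again, both $Y_k=\Delta_k$ and $Y_k=L(s_k)$ satisfy

$$
Y_{k+1}=(I-\gamma_kQ)Y_k-\sqrt{\gamma_k}\,\delta M_{k+1}+o(\gamma_k)\big(\|Y_k\|+\|\delta M_{k+1}\|\big).
$$

Let $2\mu>0$ be the smallest eigenvalue of $Q$, and let $H_k=1+\|L(s_k)\|+\|\delta M_{k+1}\|$. We subtract the two recursions and use $\|\Delta_k\|\le D_k+H_k$. For large $k$,

$$
D_{k+1}\le(1-2\mu\gamma_k)D_k+o(\gamma_k)(D_k+H_k)\le e^{-\mu\gamma_k}D_k+o(\gamma_k)H_k .
$$

Set $G_k=\sum_{i<k}\gamma_ie^{\mu s_i}H_i$. After multiplication by $e^{\mu s_{k+1}}$, the last inequality reads

$$
e^{\mu s_{k+1}}D_{k+1}-e^{\mu s_k}D_k\le o(1)\,(G_{k+1}-G_k).
$$

The sequence $(G_k)_k$ increases to infinity, so summing gives $e^{\mu s_k}D_k=o(G_k)$. By Lemma 1, we have shown that

$$
\varepsilon_n:=\sup_{k\ge n}\frac{e^{\mu s_k}D_k}{G_k}\longrightarrow0\quad\text{almost surely.}
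$$

Let $m=m(n)$ be the last index with $s_m\le s_n+T$. Because $G$ is increasing,

$$
\max_{n\le k\le m}D_k\le\varepsilon_n\,e^{-\mu s_n}G_m. \tag{7}
$$

Lemma 3 and Hypothesis 4 give $\sup_i\mathbb E(H_i)<\infty$, whence

$$
\mathbb E\big(e^{-\mu s_n}G_m\big)\le Ce^{-\mu s_n}\int_0^{s_m}e^{\mu s}ds\le\frac{Ce^{\mu T}}\mu .
$$

The right side of (7) is thus the product of a sequence tending to $0$ almost surely and a sequence bounded in $\mathbb L^1$. It tends to $0$ in probability. $\square$

## 4 Proof of Theorem 3

As in [12], we compare the average with an integral. Write $m=t_n(t)$ and $\tau_n=s_{n+m}-s_n$, so that $t-2\gamma_n\le\tau_n\le t$. Then

$$
\hat\Delta_n(t)=\sum_{i=n}^{n+m-1}\frac{\gamma_i\Delta_i}{m\sqrt{\gamma_n\gamma_i}},\qquad\sum_{i=n}^{n+m-1}\gamma_i\Delta_i=\int_0^{\tau_n}\Delta_n(s)\,ds .
$$

Here $c=0$, so (1) gives $\log(\gamma_i/\gamma_{i+1})=o(\gamma_i)$. Summing over the window shows that $\gamma_n/\gamma_{n+m}\to1$. Since $m\gamma_{n+m}\le\tau_n\le m\gamma_n$, it follows that $m\sqrt{\gamma_n\gamma_i}\to t$ uniformly over the window.

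By (3) and Lemma 3, $\sup_{s\le t}\|\Delta_n(s)\|$ is bounded in probability. Using (3) once more,

$$\hat\Delta_n(t)-\frac1t\int_0^tL_n(s)\,ds\longrightarrow0\quad\text{in probability.}$$

So $\hat\Delta_n(t)$ converges in law to the centred normal variable $\frac1t\int_0^t\Delta(s)\,ds$.

By (2), $\mathbb E(\Delta(s+h)\Delta(s)')=e^{-hA}V$ for $h\ge0$. The covariance of the limit is therefore $(BV+VB)/t^2$, where

$$
B=\int_0^t(t-h)e^{-hA}dh=tA^{-1}+A^{-2}(e^{-tA}-I).
$$

Integrating the derivative of $e^{-sA}\Sigma e^{-sA}$ over $[0,\infty)$ gives $AV+VA=\Sigma$. Hence $A^{-1}V+VA^{-1}=A^{-1}\Sigma A^{-1}$, and the covariance equals $\hat V$. $\square$

## 5 Conclusion

The truncations enter the proof only through Lemma 1, and the local behaviour of $u$ only through Lemma 4. Moments and tightness are needed only for an explicit linear functional of the noise, and both come from the single inequality of Lemma 2 (i). This removes the localising events and the estimate of the truncation probability used in [12, 14]. It also removes the maximal inequality for the iterates, Aldous' criterion, the identification of limit points and the separate proof of stationarity. No functional limit theorem for martingales or Markov chains, such as those of [8], is invoked.

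## A The condition on the truncation sets

We show that Theorems 1 and 2 fail if Hypothesis 6 is replaced by the two conditions quoted at the start of Remark 1.

Take $d=1$, $\gamma=1$, $\theta_0=1$ and $U(\theta,Z)=\theta+Z$, where $Z=\pm1/5$ with equal probabilities. Hypotheses 1–5 hold with $\theta^\star=0$, $A=1$ and $\Sigma=1/25$. The compact sets

$$
\mathcal K_j=\big[-j-1,\ 1-\tfrac54\gamma_{j+1}\big]\cup[1,\ j+1]
$$

increase to $\mathbb R$. They satisfy $d(0,\partial\mathcal K_j)>1/10$, because $\gamma_1<2^{-1/2}$.

Suppose that $\theta_n=1$ and $\sigma_n=n$. The candidate $1-\gamma_{n+1}(1\pm\frac15)$ falls between the two components of $\mathcal K_n$ and is rejected. By induction, $\theta_n=1$ for all $n$, and $\Delta_n\to\infty$.
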